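# Resonance in the Conditional Quasigradient Method without Parametric Search

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a convex linear-quadratic control problem, the conditional quasigradient method never increases the cost, whatever its step. We ask whether the search for the step can therefore be omitted, and settle the question for steps bounded away from 0 and 1. For such steps the arithmetic means of the controls always form a minimizing sequence. The controls themselves do so from every initial approximation if and only if there is no resonance, a condition that does not involve the steps. For normal time-invariant systems with a positive definite terminal cost and no running cost, resonance is expressed through a parallel transport and occurs only for a discrete set of horizons. An example shows that both convergence statements fail for the unit step.

**Key words:** quasigradient; nonlocal improvement; sliding mode; resonance

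## 1 Introduction

Wang, Li and Srochko [1] constructed quasigradient methods which, in linear-quadratic (LQ) problems, do not increase the cost for any step $\alpha\in[0,1]$. Their purpose was to avoid the expensive search for $\alpha$. Their convergence theorems, however, choose $\alpha$ by exact minimization. It is natural to ask what happens when the search is actually omitted.

For $\alpha=1$ the conditional quasigradient method is a form of Krotov's global method [2]. Recent work on such methods [3,4] obtains a convergent sequence of costs without identifying its limit. Uniqueness of the closed-loop solution and convergence of nonlocal methods in the convex LQ-problem are treated in [5,6]. Only the abstracts of these two papers were available to us, so we do not compare hypotheses. The usual theory of the conditional gradient method and its cyclic version uses vanishing or adaptively chosen steps [7,8].

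This paper gives a necessary and sufficient condition for convergence with arbitrary steps in $[\varepsilon,1-\varepsilon]$. It also proves that averaging restores convergence when the condition fails. To our knowledge both results are new. The obstruction comes from sliding modes, which conserve the cost, as successive over-relaxation does at the limiting parameter 2 [9]. In terminal problems these modes are described by the parallel transport familiar from Kato's adiabatic theorem [10].

The problem is

$$\Phi(u)=\langle c,x(t_1)\rangle+\tfrac12\langle x(t_1),Dx(t_1)\rangle+\int_T\big(\langle b,u\rangle+\langle a,x\rangle+\tfrac12\langle x,Qx\rangle\big)dt\to\min,\quad u\in V,\tag{1}$$

$$\dot x=A(t)x+B(t)u+f(t),\quad x(t_0)=x^0,\quad t\in T=[t_0,t_1].\tag{2}$$

Here $x(t)\in\mathbb R^n$, and $V$ consists of the measurable functions with values in a convex compact set $U\subset\mathbb R^r$. The coefficients are bounded and measurable. The matrices $D$ and $Q(t)$ are symmetric and nonnegative. The optimal value is $\Phi_*$.

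The scalar product in $L_2(T)$ is written $(\cdot,\cdot)$, and scalar products of complex vectors are Hermitian. The set $V$ is compact and metrizable in the weak topology of $L_2$.

## 2 Quasigradient iterations without search

Let $P(t)\ge0$ solve

$$\dot P=-A^{\mathrm T}P-PA-Q,\quad P(t_1)=D.$$

Thus $-P$ is the conjugate matrix $\Psi$ of [1]. Define a compact operator $L$ in $L_2$ by

$$Lv=B^{\mathrm T}P\xi,\qquad \dot\xi=A\xi+Bv,\quad \xi(t_0)=0.\tag{3}$$

Differentiation gives

$$\frac d{dt}(P\xi)=-A^{\mathrm T}P\xi-Q\xi+PBv,\qquad \frac d{dt}\langle P\xi,\xi\rangle=-\langle Q\xi,\xi\rangle+2\operatorname{Re}\langle PBv,\xi\rangle.\tag{4}$$

Integrating the second identity shows that $(Lu,u)$ is the quadratic part of $\Phi$. Hence, for some $g\in L_2$,

$$\Phi(u)=\Phi(0)+(g,u)+(Lu,u),\qquad \nabla\Phi(u)=g+Ku,\qquad K=L+L^*\ge0.$$

Let $\psi(t,u)$ be the usual conjugate trajectory, so that $\nabla\Phi(u)=b-B^{\mathrm T}\psi$. The quasigradient of [1] on a pair $u,w$ is obtained by replacing $\psi$ with $\psi+\Psi\,(x(t,w)-x(t,u))$. Taken with the sign of the gradient, it equals

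$$\sigma(u,w)=\nabla\Phi(u)+L(w-u)=g+Lw+L^*u.$$

It gives the exact increment formula $\Phi(w)-\Phi(u)=(\sigma(u,w),w-u)$.

For $u\in V$ put

$$\gamma(\sigma,u)=\max_{v\in V}(\sigma,u-v)\ge0.$$

This function is convex in $\sigma$ and affine in $u$. It vanishes exactly when $u(t)$ minimizes $\langle\sigma(t),\cdot\rangle$ on $U$ almost everywhere. The value $\gamma(\nabla\Phi(u),u)$ is the discrepancy of the maximum principle, and it is at least $\Phi(u)-\Phi_*$.

The conditional quasigradient method with steps $\alpha_k\in(0,1]$ takes the form

$$u^{k+1}=u^k+\alpha_k(\bar u^k-u^k),\qquad \bar u^k\in V,\qquad \gamma(\sigma^k,\bar u^k)=0,\qquad \sigma^k=\sigma(u^k,u^{k+1}).\tag{5}$$

This is the discontinuous closed-loop system of [1], understood as a differential inclusion. A sequence in $V$ satisfying (5) is called a *run*.

**Lemma 1** For all $u^k\in V$ and $\alpha_k\in(0,1]$, relation (5) has a solution $u^{k+1}$. It is unique if $B^{\mathrm T}PB>0$ almost everywhere.

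**Proof** By the Browder–Hartman–Stampacchia theorem [11], a variational inequality with a continuous monotone operator has a solution on any nonempty bounded closed convex subset of a Hilbert space. Apply this to $\bar u\mapsto\nabla\Phi(u^k)+\alpha_kL(\bar u-u^k)$ on $V$.

For uniqueness (compare [5]), let $v$ be the difference of two solutions. Adding their pointwise minimum conditions gives $\langle Lv(t),v(t)\rangle\le0$. By (4), the nonnegative function $\langle P\xi,\xi\rangle$ does not increase, and it starts from zero. Therefore $P\xi=0$ and $Q\xi=0$. The first identity in (4) gives $PBv=0$, so $v=0$. Lemma 1 is proved.

Our main assumption on the steps is

$$\varepsilon\le\alpha_k\le1-\varepsilon\quad\text{for all }k,\qquad 0<\varepsilon\le\tfrac12.\tag{6}$$

It includes every constant step $\alpha\in(0,1)$. Denote $\delta_k=\gamma(\sigma^k,u^k)$. The increment formula gives

$$\Phi(u^k)-\Phi(u^{k+1})=\alpha_k\delta_k.\tag{7}$$

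**Lemma 2** Under (6),

$$\sum_{k\ge0}\delta_k\le\frac{\Phi(u^0)-\Phi_*}{\varepsilon},\qquad \gamma(\sigma^k,u^j)\le\varepsilon^{\,j-k}\delta_k\quad(j\le k).$$

**Proof** The first estimate follows from (7). Since $\gamma$ is nonnegative and affine in the control,

$$\gamma(\sigma^k,u^{i+1})\ge(1-\alpha_i)\gamma(\sigma^k,u^i)\ge\varepsilon\,\gamma(\sigma^k,u^i).$$

Apply this for $i=j,\dots,k-1$. Lemma 2 is proved.

Thus a quasigradient that is minimized by the present control is also minimized by all earlier ones. This property is lost at $\alpha=1$.

## 3 The convergence for the convex LQ-problem

Let $u^*$ be optimal and $\sigma^*=\nabla\Phi(u^*)$. For $u^*+e\in V$,

$$\Phi(u^*+e)-\Phi_*=(\sigma^*,e)+(Le,e),\tag{8}$$

and both terms are nonnegative. In particular, $K$ annihilates the difference of two optimal controls, so $\sigma^*$ does not depend on the choice of $u^*$.

**Theorem 1** For every run satisfying (6),

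$$\Phi\Big(\frac1N\sum_{k=0}^{N-1}u^k\Big)-\Phi_*\le\frac C{\ln N},\qquad N\ge2,$$

where $C$ depends only on the problem and on $\varepsilon$.

**Proof** Put $e^j=u^j-u^*$, $\ell_j=(\sigma^*,e^j)\ge0$ and $\hat e=N^{-1}\sum_{j<N}e^j$. For $j\le k$, Lemma 2 gives

$$\ell_j+(Le^{k+1},e^j)+(Le^j,e^k)=(\sigma^k,e^j)\le\gamma(\sigma^k,u^j)\le\varepsilon^{\,j-k}\delta_k.$$

Fix $1\le m\le N$, put $S_p=e^p+\dots+e^{p+m-1}$, and sum over $p\le j\le k<p+m$. The two bilinear terms together cover each ordered pair of indices in this window exactly once, and also the pairs $(p+m,j)$. Hence

$$\sum_{i=0}^{m-1}(m-i)\ell_{p+i}+(LS_p,S_p)+(Le^{p+m},S_p)\le m\varepsilon^{-m}\sum_{k=p}^{p+m-1}\delta_k.$$

Sum over $p=0,\dots,N-1$ and divide by $Nm^2$. By Lemma 2 the right side is at most $C\varepsilon^{-m}/N$.

In the first term on the left, each $\ell_j$ with $m-1\le j<N$ receives weight at least $1/(2N)$. This term is therefore at least $\frac12(\sigma^*,\hat e)-Cm/N$. By convexity, the second term is at least $(L\tilde e,\tilde e)$, where $\tilde e=(Nm)^{-1}\sum_pS_p$ satisfies $\|\tilde e-\hat e\|\le Cm/N$. The third term is at least $-C/m$. Using (8), we obtain

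$$\Phi(u^*+\hat e)-\Phi_*\le C\Big(\frac1m+\frac mN+\frac{\varepsilon^{-m}}N\Big).$$

Take $m=\lceil\ln N/(2\ln\varepsilon^{-1})\rceil$. Theorem 1 is proved.

We now turn to the controls themselves.

**Definition** The problem (1), (2) is *resonant* if there are an optimal control $u^*$, a complex number $\lambda\ne1$ with $|\lambda|=1$, and a function $v\in L_2(T;\mathbb C^r)$ with $Kv\ne0$, such that

$$u^*+\operatorname{Re}(\zeta v)\in V,\qquad \gamma\big(\sigma^*+\operatorname{Re}(\zeta\tau),u^*\big)=0\qquad\text{for all }|\zeta|\le1,\tag{9}$$

where $\tau=\lambda Lv+L^*v$.

Since $u^*$ is the midpoint of $u^*\pm\operatorname{Re}(\zeta'v)$, condition (9) implies

$$\gamma\big(\sigma^*+\operatorname{Re}(\zeta\tau),\,u^*+\operatorname{Re}(\zeta'v)\big)=0,\qquad|\zeta|,|\zeta'|\le1.\tag{10}$$

For $U=[-1,1]$, condition (9) says simply that

$$|v(t)|\le1-|u^*(t)|,\qquad|\tau(t)|\le|\sigma^*(t)|\quad\text{almost everywhere}.\tag{11}$$

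The function $\tau$ is found from a linear system. Integration by parts gives $L^*v=B^{\mathrm T}\eta$, where $\dot\eta=-A^{\mathrm T}\eta-PBv$ and $\eta(t_1)=0$. With $\xi$ from (3) and $q=\lambda P\xi+\eta$, we get

$$\tau=B^{\mathrm T}q,\qquad \dot q=-A^{\mathrm T}q-\lambda Q\xi+(\lambda-1)PBv,\qquad q(t_1)=\lambda D\xi(t_1).\tag{12}$$

**Theorem 2**

1) If the problem is not resonant, then $\Phi(u^k)\to\Phi_*$ for every run satisfying (6).

2) If the problem is resonant, then for every sequence of steps with $0<\varepsilon\le\alpha_k\le1$ there is a run whose cost is constant and greater than $\Phi_*$.

**Proof** We begin with 2). Replacing $v$ by $iv$ if necessary, assume $K\operatorname{Re}v\ne0$. Put

$$u^k=u^*+\frac\varepsilon2\operatorname{Re}(\lambda^kv),\qquad \bar u^k=u^*+\operatorname{Re}(\zeta_kv),\qquad \zeta_k=\frac{\varepsilon\lambda^k(\lambda-1+\alpha_k)}{2\alpha_k}.$$

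Then $|\zeta_k|\le1$, the first equation in (5) holds, and $\sigma^k=\sigma^*+\frac\varepsilon2\operatorname{Re}(\lambda^k\tau)$. By (10) this is a run with $\delta_k=0$. Its cost is constant by (7), and $\Phi(u^0)>\Phi_*$ by (8).

To prove 1), take a run satisfying (6) with $\Phi(u^k)\downarrow\Phi_\infty>\Phi_*$. We construct a resonance in three steps.

*Step 1: a limit sequence.* Let $\Omega\subset V^{\mathbb Z}$ consist of all termwise weak limits of the shifted sequences $(u^{k_i+j})_{j}$ with $k_i\to\infty$. This set is nonempty, compact, metrizable and invariant under shifts in both directions.

Since $L$ is compact, weak convergence of controls implies convergence of $\Phi$ and strong convergence of $\sigma$. Hence the values of $\gamma$ converge as well. For $(w^j)\in\Omega$ and $\rho^k=\sigma(w^k,w^{k+1})$, Lemma 2 therefore gives

$$\Phi(w^j)=\Phi_\infty,\qquad \gamma(\rho^k,w^j)=0\quad(j\le k).$$

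By Birkhoff's recurrence theorem [12], a continuous self-map of a nonempty compact metric space has a point that is the limit of a subsequence of its own iterates. Apply this to the map $(w^j)\mapsto(w^{j-1})$. We obtain $(w^j)\in\Omega$ and $n_i\to\infty$ with $w^{j-n_i}\rightharpoonup w^j$ for every $j$. Since $j-n_i\le k$ for large $i$, this sequence satisfies $\gamma(\rho^k,w^j)=0$ for *all* $j,k$.

Let $\Sigma$ and $W\subset V$ be the closed convex hulls of $\{\rho^k\}$ and $\{w^j\}$. By convexity,

$$\gamma(\rho,w)=0,\qquad\rho\in\Sigma,\ w\in W.\tag{13}$$

*Step 2: almost periodicity.* Along a subsequence of $N$, the means $N^{-1}\sum_{j=0}^{N-1}w^j$ converge weakly to some $u^*\in W$. The corresponding means of $\rho^j$ converge to $\nabla\Phi(u^*)$, which thus lies in $\Sigma$. By (13), $u^*$ is optimal, so this gradient is $\sigma^*$.

Put $e^j=w^j-u^*$ and $\mu(i,j)=(Le^i,e^j)$. By (13), $(\rho,e^j)=0$ for all $\rho\in\Sigma$. Taking $\rho=\sigma^*$ and $\rho=\rho^k=\sigma^*+Le^{k+1}+L^*e^k$, we find

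$$\mu(k+1,j)=-\mu(j,k)\quad\text{for all }j,k.$$

Two applications give $\mu(i+1,j+1)=-\mu(j+1,i)=\mu(i,j)$. Hence $(Ke^i,e^j)$ depends only on $i-j$.

Denote $\phi_j=(Ke^j,e^0)$ and $\|e\|_K=(Ke,e)^{1/2}$. By (8), $\phi_0=2(\Phi_\infty-\Phi_*)>0$. Moreover,

$$\sup_j|\phi_{j+p}-\phi_{j+p'}|\le\|e^p-e^{p'}\|_K\,\|e^0\|_K.$$

As $K$ is compact, the shifts of $(\phi_j)$ are relatively compact in the uniform norm. In other words, this sequence is almost periodic. By Bohr's uniqueness theorem [13], a nonzero almost periodic sequence has a nonzero Fourier coefficient. Thus, for some $|\lambda|=1$,

$$\lim_{N\to\infty}\frac1N\sum_{j=0}^{N-1}\lambda^{-j}\phi_j\ne0.$$

*Step 3: extraction of one harmonic.* Refine the subsequence so that $N^{-1}\sum\lambda^{-j}e^j\rightharpoonup v$. Then $(Kv,e^0)\ne0$, so $Kv\ne0$. Also $\lambda\ne1$, because the means of $e^j$ tend weakly to zero.

For $|\zeta|\le1$, take the Fejér-type weights $\theta_j=1+\operatorname{Re}(\zeta\lambda^{-j})$. They are nonnegative, and their means tend to 1. Since $N^{-1}\sum\lambda^{-j}e^{j+1}\rightharpoonup\lambda v$, we have

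$$\frac{\sum\theta_jw^j}{\sum\theta_j}\rightharpoonup u^*+\operatorname{Re}(\zeta v),\qquad \frac{\sum\theta_j\rho^j}{\sum\theta_j}\to\sigma^*+\operatorname{Re}\big(\zeta(\lambda Lv+L^*v)\big).$$

These limits lie in $W$ and $\Sigma$, so (13) gives (9). Theorem 2 is proved.

In particular, if all runs are minimizing for one constant step in $(0,1)$, the same is true for every other such step. The criterion can often be checked without knowing the singular arcs.

**Corollary** Every run satisfying (6) is minimizing in each of the following cases:

1) every optimal control takes values in the extreme points of $U$ almost everywhere;

2) $n=1$;

3) $n=2$, $U=[-1,1]$, the coefficients are constant, $(A,B)$ is controllable, $Q\ne0$ and $\sigma^*(t_0)\ne0$.

**Proof** Suppose there is a resonance. In case 1), condition (9) forces $v=0$, a contradiction.

In case 2), the pointwise form of (10) gives $\operatorname{Re}(\zeta q)\operatorname{Re}(\zeta'Bv)=0$ for $\zeta,\zeta'\in\{1,i\}$. So almost everywhere $Bv=0$ or $q=0$. Almost everywhere on $\{q=0\}$ we have $\dot q=0$, and (12) gives $PBv=\frac\lambda{\lambda-1}Q\xi$ there. Since $\operatorname{Re}\frac\lambda{\lambda-1}=\frac12$, identity (4) shows in both alternatives that $\frac d{dt}\langle P\xi,\xi\rangle\le0$. Thus $P\xi=0$, so $(Kv,v)=2\operatorname{Re}(Lv,v)=0$. This contradicts $Kv\ne0$.

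In case 3), $\sigma^*$ is continuously differentiable, and controllability gives $B^{\mathrm T}P(t)B>0$ for $t<t_1$. Let $s<t_1$ be the largest number such that $v=0$ almost everywhere on $[t_0,s]$. By (11), almost everywhere on $\{v\ne0\}$ we have $|u^*|<1$, and hence $\sigma^*=\tau=0$. Zeros of $\sigma^*$ therefore accumulate at $s$. Consequently $\sigma^*(s)=\dot\sigma^*(s)=0$ and $s>t_0$.

Now (11) gives $\tau(t)=o(|t-s|)$. On $[t_0,s]$ we have $\xi=0$ and $\dot q=-A^{\mathrm T}q$. It follows that $B^{\mathrm T}q(s)=B^{\mathrm T}A^{\mathrm T}q(s)=0$, so $q(s)=0$. Almost everywhere on $\{v\ne0\}$, the equation $\dot\tau=0$ reads

$$(\lambda-1)B^{\mathrm T}PB\,v=B^{\mathrm T}(A^{\mathrm T}q+\lambda Q\xi).$$

Thus $|v|\le C(|\xi|+|q|)$ almost everywhere near $s$. Gronwall's inequality for (3), (12) gives $v=0$ in a right neighbourhood of $s$. This contradicts the choice of $s$. The corollary is proved.

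## 4 The resonance for the terminal problem

Consider the problem of approaching a target $z$:

$$\Phi(u)=\tfrac12\langle x(t_1)-z,D(x(t_1)-z)\rangle\to\min,\qquad\dot x=Ax+Bu,\quad x(t_0)=x^0.\tag{14}$$

Assume that $A,B$ are constant, $D>0$, $\operatorname{rank}B=r$, and $U$ has nonempty interior. Assume also that the system is *normal*: for each $p\ne0$, the function $\langle B^{\mathrm T}e^{A^{\mathrm T}t}p,\cdot\rangle$ has a unique minimizer on $U$ for almost all $t$. This holds, for example, if $(A,B)$ is controllable and $U$ is an interval or a ball.

Let $R$ be the reachable set at time $t_1$, and put

$$G(t)=D^{1/2}e^{A(t_1-t)}B,\qquad E(t)=\{y\in\mathbb C^n:G(t)^{\mathrm T}y=0\}.$$

Then $Lv=G^{\mathrm T}\int_{t_0}^tGv\,ds$ and $L^*v=G^{\mathrm T}\int_t^{t_1}Gv\,ds$. The equation

$$\dot y=-G(G^{\mathrm T}G)^{-1}\dot G^{\mathrm T}y\tag{15}$$

conserves $G^{\mathrm T}y$, and its right side is orthogonal to $E(t)$. It therefore defines an isometry $M:E(t_0)\to E(t_1)$, the parallel transport along the subspaces $E(t)$.

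**Theorem 3** Under these assumptions, problem (14) is resonant if and only if $z\in\operatorname{int}R$ and

$$My_0=\lambda y_0\quad\text{for some }0\ne y_0\in E(t_0),\ \lambda\ne1.\tag{16}$$

For fixed $A,B,D$, condition (16) holds for only finitely many lengths $t_1-t_0$ in any bounded interval.

**Proof** If $z\notin\operatorname{int}R$, the optimal endpoint lies on the boundary of the convex set $R$. Apply normality to a supporting vector at this point. It shows that the optimal control is unique and takes extreme values, so there is no resonance.

Let $z\in\operatorname{int}R$, so that $\sigma^*=0$. Since $U$ has nonempty interior, the second condition in (9) is equivalent to $\tau=0$.

Let $z_c$ be the endpoint of a constant control with value in $\operatorname{int}U$. For small $\theta>0$ we can write $z=\theta z_c+(1-\theta)z'$ with $z'\in R$. The same combination of controls is optimal and stays at a positive distance from $\partial U$. Hence any bounded $v$ satisfies the first condition in (9) after scaling. Resonance therefore means that $\tau=0$ for some $\lambda\ne1$ with $|\lambda|=1$ and some bounded $v$ with $Kv\ne0$.

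Given such $\lambda$ and $v$, put

$$y(t)=\lambda\int_{t_0}^tGv\,ds+\int_t^{t_1}Gv\,ds,\qquad y_0=y(t_0).$$

Then $G^{\mathrm T}y=\tau=0$, $\dot y=(\lambda-1)Gv$, $y(t_1)=\lambda y_0$ and $|y_0|^2=(Kv,v)>0$. Differentiating $G^{\mathrm T}y=0$ gives

$$(\lambda-1)v=-(G^{\mathrm T}G)^{-1}\dot G^{\mathrm T}y.\tag{17}$$

So $y$ solves (15), and (16) holds.

Conversely, (16) implies $|\lambda|=1$. Take the solution of (15) starting at $y_0$ and define $v$ by (17). Then $\int_TGv\,dt=y_0$, so $Kv\ne0$ and $\tau=G^{\mathrm T}y=0$.

It remains to prove the last assertion. We may assume $r<n$ and $t_1=0$. Let $Y(t)$ be the real $n\times(n-r)$ matrix solution of (15) whose columns at $t=0$ form an orthonormal basis of $E(0)$. It is analytic on $\mathbb R$, and $Y^{\mathrm T}Y=I$, $Y^{\mathrm T}\dot Y=0$. Condition (16) says that at $t=t_0$ the maximal minors $d_i(t,\lambda)$ of $Y(0)-\lambda Y(t)$ have a common root $\lambda\ne1$.

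Regard the $d_i$ as polynomials in $\lambda$ over the field of quotients of analytic functions on $\mathbb R$. They are not all zero, as the value $\lambda=0$ shows. Let $d$ be their monic greatest common divisor. It divides each $d_i$ and is a polynomial combination of them. Hence the common roots of the $d_i(t,\cdot)$ are exactly the roots of $d(t,\cdot)$, except on a locally finite set $Z$ of zeros of denominators.

Choose an interval outside $Z$ on which all roots of $d$ are analytic in $t$, and let $\lambda(t)$ be one of them. On a subinterval the rank of $Y(0)-\lambda(t)Y(t)$ is constant. There we can choose an analytic vector $h(t)\ne0$ with

$$Y(0)h=\lambda Yh.$$

Comparison of norms gives $|\lambda|=1$. Differentiate this equation and take the scalar product with $Y(0)h=\lambda Yh$. The result is

$$\langle\dot h,h\rangle=\dot\lambda\bar\lambda|h|^2+\langle\dot h,h\rangle.$$

Thus $\lambda$ is constant. By analyticity, $d_i(t,\lambda)=0$ for all $t\in\mathbb R$. At $t=0$ the matrix is $(1-\lambda)Y(0)$, so $\lambda=1$.

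Consequently $d$ is a power of $\lambda-1$, possibly the zeroth, and (16) requires $t_0\in Z$. Theorem 3 is proved.

**Remark** For $n=2$, $r=1$, condition (16) means that $G(t_1)$ is a negative multiple of $G(t_0)$. For $n=3$, $r=1$, equation (15) is parallel transport on the unit sphere along the curve $G/|G|$. Suppose the endpoints of this curve are not collinear, and close it by an arc of a great circle. Then $y_0$ must be normal to the plane of that circle. By the Gauss–Bonnet formula, (16) holds exactly when the enclosed signed area is an odd multiple of $\pi$.

We apply these results to the oscillator

$$\dot x_1=x_2,\quad\dot x_2=-x_1+u,\quad x(0)=0,\quad|u|\le1,\qquad\Phi=\tfrac12|x(t_1)-z|^2.$$

Here $G=(\sin(t_1-t),\cos(t_1-t))$. The problem is resonant exactly when $z\in\operatorname{int}R$ and $t_1$ is an odd multiple of $\pi$. Since $B^{\mathrm T}PB=1$, each initial control and sequence of steps determine a single run.

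An iteration $u\to w$ is described by

$$\sigma=\langle G,y\rangle,\qquad\dot y=G(w-u),\qquad y(0)=x(t_1,u)-z,\quad y(t_1)=x(t_1,w)-z.$$

Put $\nu=(\cos(t_1-t),-\sin(t_1-t))$, so that $\nu\perp G$, $\dot\nu=G$ and $\dot G=-\nu$. For constant $\kappa$, the relations $y=\kappa\nu$, $w-u=\kappa$ describe a sliding mode $\sigma=0$.

**Example 1 (failure on an open set).** Let $t_1=\pi$ and $z=0$, so that $\Phi_*=0$. For a constant step $\alpha\in(0,1]$ and $0<|\beta|\le\alpha/2$, the constant controls $u^k=(-1)^k\beta$ form a sliding run of cost $2\beta^2$.

For $\alpha<1$ the failure persists under perturbation of $u^0$. Consider the nonempty open subset of $L_\infty$ defined by

$$\|u^0\|_\infty<\tfrac12,\qquad|x_2(\pi,u^0)|<|x_1(\pi,u^0)|,\qquad|x(\pi,u^0)|<\tfrac14\alpha(1-\alpha).$$

In the first iteration put $\omega=\langle\nu,y\rangle$. Then $\dot\sigma=u^1-u^0-\omega$ and $\dot\omega=\sigma$. The norm $|y|$ does not increase, because $\sigma\,(u^1-u^0)\le0$. Hence $|\sigma|$ decreases at rate at least $\alpha/4$ while it is nonzero, and $\sigma=0$ for $t\ge1$.

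It follows that $|\omega(\pi)-\omega(0)|\le|\sigma(0)|<|\omega(0)|$. Thus

$$x(\pi,u^1)=\kappa\nu(\pi)=-\kappa\nu(0),\qquad0<|\kappa|<\tfrac14\alpha(1-\alpha).$$

Since $1-|u^1|\ge(1-\alpha)/2>|\kappa|/\alpha$, the sliding iterations $u^1\to u^1-\kappa\to u^1$ are admissible. The run cycles forever with cost $\kappa^2/2>0$.

**Example 2 (the unit step).** Let $t_1=2\pi$ and $z=(2,0)$. There is no resonance, so every run with a constant step $\alpha\in(0,1)$ is minimizing.

Write $[\beta_1,\beta_2]$ for the control equal to $\beta_1$ on $(0,\pi)$ and $\beta_2$ on $(\pi,2\pi)$. Its endpoint is $(2\beta_2-2\beta_1,0)$, so $\Phi_*=\Phi([-\frac12,\frac12])=0$. For $\alpha=1$ there is the following cycle:

| Iteration | $y$ on $(0,\pi)$ | $y$ on $(\pi,2\pi)$ |
|---|---|---|
| $[-1,1]\to[1,1]$ | $2\nu$ | $(-2,0)$ |
| $[1,1]\to[-1,-1]$ | $-2\nu$ | $-2\nu$ |
| $[-1,-1]\to[-1,1]$ | $(-2,0)$ | $2\nu$ |

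Where $y=\pm2\nu$, we have $\sigma=0$. Where $y=(-2,0)$, we have $\sigma=2\sin t$, and the control equals $-\operatorname{sign}\sigma$. So (5) holds.

All three controls have cost 2. Their means converge to $[-\frac13,\frac13]$, whose cost is $2/9>\Phi_*$. Hence neither Theorem 1 nor part 1) of Theorem 2 extends to $\alpha=1$.

## 5 Conclusion

Nonlocal improvement alone does not permit the parametric search to be omitted. With any constant step, the conditional quasigradient method can cycle on a convex problem with two phase variables, and then neither the cost error nor the discrepancy tends to zero. For steps bounded away from 0 and 1, resonance is the only obstruction in the convex LQ-problem, and averaging the controls removes it. In the terminal problem of Section 4, such steps need no search outside a discrete set of horizons.

For the unit step, absence of resonance is necessary for convergence of all runs but not sufficient, and we have not found the exact condition. We also do not know whether the logarithmic bound in Theorem 1 is sharp.
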